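\documentclass[twoside,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\theoremstyle{definition}
\newtheorem{remark}{\bf Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Ray}{\mathcal{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\begin{document}
\title{On spectral sets of saddle point matrices and the generalized shift-splitting preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} In this paper, polynomials in a saddle point matrix with symmetric diagonal blocks and off-diagonal blocks $B^T$ and $-B$ are estimated by means of a family of $2\times2$ matrices built from Rayleigh quotients of the blocks. It is proved that a compact set which is $\kappa$-spectral, for polynomials, for all of these $2\times2$ matrices is $K_0\kappa$-spectral for the whole matrix, where $K_0$ is an absolute constant. The set need not be convex and need not contain the field of values. The result is applied to full GMRES with the exactly applied generalized shift-splitting preconditioner. For a positive definite (1,1)-block, a positive semidefinite (2,2)-block and a nonsingular Schur complement, an explicit bound on the number of iterations is obtained for all positive shifts. In the norm defined by the shifts, the bound is sharp in the worst case up to an absolute factor, provided that the shifts allow non-real eigenvalues and are not both small.

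\section{Introduction}\label{Sec1}

We are concerned with linear systems of the form
\begin{equation}\label{sys}
\mathcal{A}u\equiv\begin{pmatrix}A&B^T\\-B&C\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\-g\end{pmatrix},
\end{equation}
where $A\in\R^{n\times n}$ and $C\in\R^{m\times m}$ are symmetric, $A\succ0$, $C\succeq0$, and the Schur complement $G=C+BA^{-1}B^T$ is nonsingular. Stable and stabilized discretizations of the Stokes equations are the standard examples (see \cite{BGL,ESW}).

Bai et al. in \cite{BYS} introduced shift-splitting for non-Hermitian positive definite systems. Cao et al. \cite{CDN} carried it over to \eqref{sys} with $C=0$, and Chen and Ma \cite{CM} allowed two different shifts. Salkuyeh, Masoudi and Hezari in \cite{SMH} treated $C\ne0$ with the modified generalized shift-splitting (MGSS) preconditioner
\begin{equation}\label{prec}
\mathcal{P}=\frac12(\Sigma+\mathcal{A}),\qquad \Sigma=\diag(\alpha I,\beta I),\qquad \alpha,\beta>0 .
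\end{equation}
They reduced the eigenvalue problem to scalar relations between Rayleigh quotients, and in this way showed that the stationary iteration converges for all shifts. In computations, however, $\mathcal{P}$ is used with GMRES, and the evidence for fast convergence is the location of the eigenvalues. The same pattern is common in the literature on saddle point problems. It leaves a gap, because the preconditioned matrix is not normal, and Greenbaum et al. \cite{GPS} showed that eigenvalues alone do not then determine the convergence of GMRES.

The usual remedy is a spectral set. In this paper a compact set $X\subset\Cx$ is called \emph{$\kappa$-spectral} for a matrix $T$ if $\|\varphi(T)\|\le\kappa\max_X|\varphi|$ for all polynomials $\varphi$. Crouzeix \cite{Cr} proved that the field of values $W(T)$ has this property with an absolute constant. Crouzeix and Palencia \cite{CP} lowered the constant to $1+\sqrt2$, and the optimal value $2$ was recently obtained by Lorist and Schwenninger and, independently, by Jin (see \cite{LS}). For saddle point matrices $W(T)$ is often too large. Crouzeix and Greenbaum in \cite{CG,CG2} studied sets obtained by removing a disk from it, Chen and Greif \cite{ChG} analyzed saddle point systems whose field of values contains the origin, and Embree \cite{Em} used a change of the inner product.

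A smaller set, adapted to the block structure, is the quadratic numerical range of Langer and Tretter \cite{LT}. It consists of the eigenvalues of the $2\times2$ matrices of Rayleigh quotients of the four blocks, and it gives eigenvalue enclosures and resolvent estimates (see \cite{LSt,Tr}). Frommer et al. in \cite{FJ} used it to design Krylov type methods. Benzi and Simoncini \cite{BS} and Liesen and Parlett \cite{LP} gave conditions under which $\mathcal{A}$ is similar to a symmetric matrix.

In this paper, we show that $2\times2$ matrices of Rayleigh quotients control the norms of matrix polynomials as well as the eigenvalues. To a matrix $T$ with the symmetry of \eqref{sys} we attach the family $\Ray(T)$ of $2\times2$ matrices defined in \eqref{ray} below, and we prove that for every compact set $X$,
\[
X\text{ is $\kappa$-spectral for all }M\in\Ray(T)\quad\Longrightarrow\quad X\text{ is $K_0\kappa$-spectral for }T .
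\]
Here $K_0$ does not depend on $X$, on $T$ or on the dimensions, and no definiteness is required. To our knowledge, no such transfer of spectral sets was known. We then use it to bound the number of steps of full GMRES with the preconditioner \eqref{prec}, applied exactly, in terms of the shifts, a lower bound for $A$ and two-sided bounds for $G$. We also give a matching worst-case lower bound under two explicit conditions on the shifts.

Section \ref{Sec2} contains the results on spectral sets. They are applied to the MGSS preconditioner and to the Stokes problem in Section \ref{Sec3}. Conclusions are drawn in Section \ref{Sec4}.

\section{Spectral sets of saddle point matrices}\label{Sec2}

We write $\|\cdot\|$ for the Euclidean norm, $\sigma(T)$ for the spectrum, and $\re Z=(Z+Z^*)/2$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only. A complex matrix
\[
T=\begin{pmatrix}A&B^*\\-B&C\end{pmatrix},\qquad A=A^*,\quad C=C^*,
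\]
is called \emph{$J$-symmetric}. Equivalently, $T^*=JTJ$ with $J=\diag(I,-I)$. In this section the blocks are otherwise arbitrary. The set $\Ray(T)$ of \emph{Rayleigh matrices} of $T$ consists of the real matrices
\begin{equation}\label{ray}
M=\begin{pmatrix}a&b\\-b&c\end{pmatrix},\qquad a=x^*Ax,\quad c=y^*Cy,\quad |b|\le|y^*Bx|,
\end{equation}
where $x$ and $y$ are complex unit vectors. We identify $M$ with $(a,b,c)$ and always put
\[
s=\frac{a+c}2,\qquad \delta=\frac{a-c}2,\qquad \{\lambda,\lambda'\}=\sigma(M)=\bigl\{s\pm\sqrt{\delta^2-b^2}\bigr\}.
\]
Note that $\|M-sI\|=|b|+|\delta|$ and $|b|\le|\delta|+|\lambda-\lambda'|/2$.

Two facts are used repeatedly. First, every vector can be written as $u=V\xi$, where $\xi\in\Cx^2$, $V=\diag(x,y)$, and the unit vectors $x,y$ are such that $y^*Bx$ is real. Then $V^*TV\in\Ray(T)$ and $JV=VJ$. Conversely, every Rayleigh matrix is a convex combination of two such compressions. In particular, every eigenvalue of $T$ is an eigenvalue of a Rayleigh matrix. The second fact is the S-lemma with an equality constraint (see \cite{PT}): if $H$ is Hermitian and $u^*Hu\ge0$ whenever $u^*Ju=0$, then $H+\tau J\succeq0$ for some real $\tau$.

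Let $T^{(2)}$ be the $J$-symmetric matrix with blocks $\diag(A,A)$, $\diag(B,B)$ and $\diag(C,C)$.

\begin{lem}\label{Lconv}
The set $\Ray(T)$ is compact and convex, and $\Ray(T^{(2)})=\Ray(T)$.
\end{lem}

\begin{proof}
Compactness and the inclusion $\Ray(T)\subseteq\Ray(T^{(2)})$ are clear. Let $\mathcal{K}$ be the convex hull of $\Ray(T^{(2)})$. We must show that $\mathcal{K}\subseteq\Ray(T)$. Since $\Ray(T)$ is closed and $|b|$ may be decreased within it, it is enough to consider $(a,b,c)\in\mathcal{K}$ where $(a,c)$ is in the relative interior of $W(A)\times W(C)$ and $b>0$ is maximal for this pair. Shifting $A$ and $C$, we may take $a=c=0$.

The maximal $b$ is a concave function of $(a,c)$. Hence there are real $\tau_1,\tau_2$ such that $2|b'|\le2b+\tau_1a'+\tau_2c'$ for all $(a',b',c')\in\mathcal{K}$. By the S-lemma,
\[
H=\begin{pmatrix}(b+\tau)I+\tau_1A&-B^*\\-B&(b-\tau)I+\tau_2C\end{pmatrix}\succeq0
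\]
for some $\tau$. Write $(0,b,0)$ as a convex combination of members of $\Ray(T^{(2)})$. Multiply the defining vectors by the square roots of the weights, adjust their phases, and split them into halves. This gives finitely many vectors $u_j=(x_j;y_j)$ with
\[
\sum\|x_j\|^2=\sum\|y_j\|^2=1,\qquad\sum x_j^*Ax_j=\sum y_j^*Cy_j=0,\qquad\sum y_j^*Bx_j\ge b .
\]
Thus $\sum u_j^*Hu_j\le0$, and so $Hu_j=0$ for all $j$. The two block rows of these equations give $b+\tau=\sum y_j^*Bx_j=b-\tau$, whence $\tau=0$. By the Toeplitz--Hausdorff theorem, applied to the compression of $\diag(A,iC)$ to $\ker H$, there is a nonzero $(x;y)\in\ker H$ with $x^*Ax=y^*Cy=0$. The block rows now give $b\|x\|^2=y^*Bx=b\|y\|^2$. After normalization we obtain $(0,b,0)\in\Ray(T)$.
\end{proof}

In Lemmas \ref{Lcore}--\ref{Lmain} we fix a $J$-symmetric matrix $\widehat T$ with a nonzero off-diagonal block and put $\Ray=\Ray(\widehat T)$. The letter $T$ stands for any $J$-symmetric matrix with $\Ray(T)\subseteq\Ray$; the members of $\Ray$ are themselves such matrices. Let $\Omega$ be the closure of the set of all non-real eigenvalues of members of $\Ray$.

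\begin{lem}\label{Lcore}
{\rm(a)} Let $\Omega\ne\emptyset$. Then $\Omega$ is convex, and
\begin{equation}\label{core}
\Omega=\{s+it:\ t\in\R,\ t^2=b^2-\delta^2,\ M\in\Ray\}.
\end{equation}
For every $z\in\partial\Omega$ and every outer unit normal $\nu$ at $z$, there is a real polynomial $\ell$ of degree at most one such that, for every $T$,
\begin{equation}\label{lmi}
\re\bigl(\bar\nu(zI-T)\bigr)+J\ell(T)\succeq0 .
\end{equation}
The coefficients of all such $\ell$ are bounded uniformly in $z$ and $\nu$.

{\rm(b)} Let $\Omega=\emptyset$. Then there are a sign $\epsilon$ and a real $s_0$ such that $\epsilon J(T-s_0I)\succeq0$ for every $T$.
\end{lem}

\begin{proof}
The matrix inequalities pass from $\widehat T$ to $\Ray$ by compression, and from $\Ray$ to $T$ by writing $u=V\xi$. So we prove them for $T=\widehat T$. For unit vectors $x,y$ put $u=(x;y)/\sqrt2$ and $x^*B^*y=b_1+ib_2$. Then
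\[
u^*Ju=0,\qquad u^*Tu=s+ib_2,\qquad u^*JTu=\delta+b_1 .
\]

(a) By Lemma \ref{Lconv}, the set of all $(a,b_1,b_2,c)$ with $(a,|b_1+ib_2|,c)\in\Ray$ is compact and convex. The right-hand side of \eqref{core} is the image of its section $\delta+b_1=0$ under the linear map $s+ib_2$. It is therefore compact and convex, and it is the closure of its non-real part. This proves \eqref{core}.

Some $M_0\in\Ray$ has $|b|>|\delta|$, so $\delta+b_1$ takes both signs on the above set. Hence there is a Lagrange multiplier $\ell_1$ such that $\re\bar\nu(z-s-ib_2)+\ell_1(\delta+b_1)\ge0$ on the whole set. The S-lemma gives \eqref{lmi} with $\ell(\zeta)=\tau+\ell_1\zeta$. Finally, $\det J\ell(M_0)<0$ for all $\ell\ne0$. Thus $J\ell(M_0)$ has a negative eigenvalue, and by homogeneity \eqref{lmi} for $M_0$ bounds the coefficients of $\ell$.

(b) Now $|b|\le|\delta|$ on $\Ray$. Take $M_0\in\Ray$ with $b\ne0$, and let $\epsilon$ be the sign of its $\delta$. If some member had $\epsilon\delta<0$, we could replace its $b$ by zero, and the segment joining it to $M_0$ would contain a matrix with $\delta=0\ne b$. Hence $\epsilon\delta\ge|b|$ on $\Ray$, and the S-lemma applies to $\epsilon JT$.
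\end{proof}

In case (a) we write $\Omega\cap\R=[s_-,s_+]$. By symmetry and convexity, $\Omega$ lies in the strip $s_-\le\re\zeta\le s_+$. In case (b), which is essentially the setting of \cite{BS,LP}, we put $s_-=s_+=s_0$. The next lemma is a definite type statement of the kind studied in \cite{LLMT}.

\begin{lem}\label{Lsign}
If $M\in\Ray$ and $M\xi=\lambda\xi$ with $\xi\ne0$ and $\lambda<s_-$, then $\xi^*J\xi$ is nonzero, and its sign does not depend on $M$, $\lambda$ or $\xi$. Moreover, $\lambda'\ge s_-$. The analogous statement holds to the right of $s_+$.
\end{lem}

\begin{proof}
In case (b) the semidefinite matrix $\epsilon J(M-s_0I)$ does not annihilate $\xi$, so $\epsilon(\lambda-s_0)\xi^*J\xi>0$. In case (a), inequality \eqref{lmi} with $z=s_-$ and $\nu=-1$ gives
\[
\ell(\lambda)\,\xi^*J\xi\ge(s_--\lambda)\|\xi\|^2>0 .
\]
If $\ell$ vanishes at some $\tau<s_-$, then no member of $\Ray$ has an eigenvalue on the line $\re\zeta=\tau$. Since $\Ray$ is connected and has a member with both eigenvalues in $\Omega$, no member has an eigenvalue to the left of this line. Hence $\ell(\lambda)$ always has the same sign.

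For the second assertion, note that $M$ has either a double eigenvalue and an eigenvector with $\xi^*J\xi=0$, or two $J$-orthogonal eigenvectors on which $\xi^*J\xi$ has opposite signs. So its eigenvalues cannot both be less than $s_-$.
\end{proof}

We also need to know that the eigenvalues on the long sides of a thin $\Omega$ are well conditioned. This is what makes the final constant independent of the shape of $\Omega$.

\begin{lem}\label{Lflat}
Let $z=s+it\in\partial\Omega$, $t>0$, be an eigenvalue of $M\in\Ray$, and let $\nu=\nu_1+i\nu_2$ be an outer unit normal at $z$. If $\nu_1\le0$ and $s-s_-\ge2t$, or if $\nu_1\ge0$ and $s_+-s\ge2t$, then $|b|\le2t$.
\end{lem}

\begin{proof}
The two cases are exchanged by $T\mapsto-T$, so we take the first. Put $r=s-s_-$ and $e(\tau)=\nu_1(s-\tau)+\nu_2t$. As $s_-\in\Omega$, we have $0\le e(s_-)\le t$ and $\nu_2>0$. Let $\ell_1$ be the slope of $\ell$. For a member of $\Ray$ with parameters $s',\delta',b'$, inequality \eqref{lmi} reads
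\begin{equation}\label{soc}
e(s')+\ell_1\delta'\ge\sqrt{\bigl(\ell(s')-\nu_1\delta'\bigr)^2+b'^2(\ell_1^2+\nu_2^2)} .
\end{equation}
For $M$ itself the left-hand side is $\nu_2t+\ell_1\delta$, and $b^2=t^2+\delta^2$. Equality must then hold in the Cauchy--Schwarz inequality, which gives $\ell(s)=\nu_1\delta$ and $\ell_1=\nu_2\delta/t$. Therefore $e_0=e(s_-)$ and $\ell_0=\ell(s_-)=(\nu_1t-\nu_2r)\delta/t$ satisfy
\[
\ell_1e_0+\nu_1\ell_0=\delta,\qquad \ell_0^2=\frac{\delta^2}{t^2}\,(r^2+t^2-e_0^2).
\]
By \eqref{core} there is a member with $s'=s_-$ and $|b'|=|\delta'|$. Squaring \eqref{soc} for it, we get
\[
\ell_0^2\le e_0^2+2\delta\delta'-\delta'^2\le e_0^2+\delta^2 .
\]
It follows that $\delta^2r^2\le b^2e_0^2\le b^2t^2$. Hence $|\delta|\le|b|/2$ and $t^2\ge3b^2/4$.
\end{proof}

The departure from normality of the Rayleigh matrices will be measured by a number $\kappa\ge1$ and a function $\rho:\R\to[0,\infty)$ with Lipschitz constant $1$ such that
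\begin{equation}\label{hyp}
|b|+|\delta|\le\kappa\bigl(|\lambda-\lambda'|+\rho(s)\bigr)\qquad\text{for all }M\in\Ray .
\end{equation}
Let $\rho_\pm=\rho(s_\pm)$, let $D_\pm$ be the closure of the possibly empty disk $|\zeta-s_\pm|<\rho_\pm$, and put
\begin{equation}\label{Y}
Y=\Omega\cup D_-\cup D_+\cup\sigma(T).
\end{equation}
In Lemmas \ref{Lsplit}--\ref{Lmain} we assume \eqref{hyp} and $\rho_\pm>0$.

As in Langer's theory of definitizable operators \cite{La}, we use a weight which vanishes at the critical points. Let
\[
z_\pm=s_\pm+(\pm1+i)\rho_\pm,\qquad Q_\pm(\zeta)=(\zeta-z_\pm)(\zeta-\bar z_\pm),\qquad w_\pm(\zeta)=\frac{(\zeta-s_\pm)^2}{Q_\pm(\zeta)},\qquad w=w_-w_+ .
\]
For real $\tau$ we have $|w_\pm(s_\pm+i\tau)|^2=\tau^4/(\tau^4+4\rho_\pm^4)$. By the maximum principle, $|w_-|\le1$ for $\re\zeta\ge s_-$ and $|w_+|\le1$ for $\re\zeta\le s_+$. In particular, $|w|\le1$ on $\Omega$. Also $|w_\pm|\le2$ on $\R$. Since $\dist(z_\pm,\Omega\cup\R)=\rho_\pm$,
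\begin{equation}\label{wsmall}
|w_\pm(\zeta)|\le|\zeta-s_\pm|^2/\rho_\pm^2,\qquad\zeta\in\Omega\cup\R .
\end{equation}

\begin{lem}\label{Lsplit}
We have $\|w(T)\|\lesssim\kappa$, and the Jordan blocks of $T$ at $s_\pm$ have order at most two. If $f$ is holomorphic near $Y$ and $|f|\le1$ on $Y$, then $f=f_0+wf_1$, where $f_0$ is rational, $\|f_0(T)\|\lesssim\kappa$, and $f_1$ is holomorphic near $Y$ with $|f_1|\lesssim1$ on $Y$.
\end{lem}

\begin{proof}
We begin with the standard resolvent argument (see \cite{Tr}). Let $d=\dist(z,\Omega\cup\R)>0$. For $M\in\Ray$,
\[
(zI-M)^{-1}=\frac{(z-s)I+(M-sI)}{(z-\lambda)(z-\lambda')} .
\]
Put $\Delta=\max(|z-\lambda|,|z-\lambda'|)\ge d$. Then $|z-s|\le\Delta$, $|\lambda-\lambda'|\le2\Delta$ and $\rho(s)\le\rho(\re z)+\Delta$. Since $\|(zI-T)V\xi\|\ge\|(zI-V^*TV)\xi\|$, condition \eqref{hyp} yields
\[
\|(zI-T)^{-1}\|\le\frac\kappa d\Bigl(4+\frac{\rho(\re z)}d\Bigr).
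\]
Taking $z=s_\pm+(\pm1+i)d$ and letting $d\to0$ proves the claim on Jordan blocks. At $z_\pm$ and $\bar z_\pm$ the bound is at most $6\kappa/\rho_\pm$. Hence $\|F(T)\|\lesssim\kappa$ for every rational $F$ with $|F(\infty)|\lesssim1$ whose only poles are simple poles at $z_\pm,\bar z_\pm$ with residues of modulus $\lesssim\rho_\pm$. The function $w$ is of this kind, because the residues of $w_\pm$ have modulus $\rho_\pm$ and $|w_\mp(z_\pm)|\le1$.

Let $L_-$ be the Taylor polynomial of degree one of $fQ_-$ at $s_-$, and put $g=(fQ_--L_-)/(\zeta-s_-)^2$. We have $|Q_-|\le6\max(\rho_-,|\zeta-s_-|)^2$, and Cauchy's estimates on $D_-$ give $|L_-|\le6\rho_-(\rho_-+|\zeta-s_-|)$. Thus $|g|\le18$ at the points of $Y$ with $|\zeta-s_-|\ge\rho_-$, and also in $D_-$ by the maximum principle. We have $f=L_-/Q_-+w_-g$. The same step at $s_+$ gives $g=L_+/Q_++w_+f_1$ with $|f_1|\le18^2$ on $Y$. The residues of $L_\pm/Q_\pm$ are $\lesssim\rho_\pm$ in modulus, and $L_+/Q_+$ is $\lesssim1$ in modulus at $z_-$ and $\bar z_-$. So $f_0=L_-/Q_-+w_-L_+/Q_+$ is again of the above kind.
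\end{proof}

Let $P$ be the spectral projector of $T$ for its eigenvalues outside $(-\infty,s_-]\cup[s_+,\infty)$.

\begin{lem}\label{Lreal}
If $f$ is holomorphic near $\sigma(T)$, then $\|(wf)(T)(I-P)\|\le60\kappa\max_{\sigma(T)}|f|$.
\end{lem}

\begin{proof}
By Lemma \ref{Lsplit}, $w(T)$ annihilates the root subspaces at $s_\pm$. Let $r>0$, and let $P_S\ne0$ be the spectral projector for the eigenvalues in an interval $S\subseteq(-\infty,s_--r]$. By Lemma \ref{Lsign}, $u^*Ju$ is nonzero and has a fixed sign $\epsilon$ on the corresponding eigenvectors. These eigenvalues are semisimple, since an eigenvector which starts a longer Jordan chain has $u^*Ju=0$. Each of their eigenspaces is $J$-orthogonal to all other root subspaces. So there is a matrix $U$ of eigenvectors with
\[
TU=U\Theta,\qquad U^*JU=\epsilon I,\qquad F(T)P_S=\epsilon\,UF(\Theta)U^*J,
\]
where $\Theta$ is real diagonal and $F$ is arbitrary.

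We estimate $\chi=\|U\|^2$. Let $\eta$ be a unit vector with $U^*U\eta=\chi\eta$, and put $u=U\eta$ and $\lambda=\eta^*\Theta\eta\in S$. Then
\[
\|u\|^2=\chi,\qquad u^*Ju=\epsilon,\qquad u^*(T-\lambda I)u=u^*J(T-\lambda I)u=0 .
\]
Write $u=V\xi$ and $M=V^*TV$. If $\chi>1$, both entries of $\xi$ are nonzero, and the last two relations give $M\xi=\lambda\xi$. The real part of $\xi^*M\xi=\lambda\chi$ is $s\chi+\epsilon\delta=\lambda\chi$. By Lemma \ref{Lsign}, $\lambda+r\le s_-\le\lambda'$, so that $\rho(s)\le\rho_-+|\lambda-\lambda'|/2$. Hence \eqref{hyp} gives
\[
\chi=\frac{2|\delta|}{|\lambda-\lambda'|}\le\kappa\Bigl(3+\frac{2\rho_-}r\Bigr).
\]
This bound is trivially true if $\chi\le1$.

On $S_0=(-\infty,s_--\rho_-]$ we have $|w|\le2$ and $\chi\le5\kappa$. On $S_j=(s_--2^{1-j}\rho_-,\,s_--2^{-j}\rho_-]$, $j\ge1$, we have $|w|\le4^{1-j}$ by \eqref{wsmall}, and $\chi\le5\kappa2^j$. These intervals contribute at most $30\kappa\max|f|$ in total. The eigenvalues to the right of $s_+$ are treated in the same way.
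\end{proof}

The next lemma is the main step. Its proof starts from the double layer potential used in \cite{DD,CP}, and it uses an extremal function and its singular vectors as in \cite{CGL}. The usual kernel is not positive here, since $\Omega$ need not contain $W(T)$. In \cite{CGL,CG} positivity is restored by adding a multiple of the identity. We add the indefinite term $J\ell(T)$ instead, and show that its effect on the extremal vectors is small.

\begin{lem}\label{Lmain}
Suppose that the interior $\Omega^\circ$ of $\Omega$ is nonempty and contains the non-real eigenvalues of $T$. Then $\|(wf)(T)P\|\lesssim\kappa\sup_{\Omega^\circ}|f|$ for every bounded holomorphic function $f$ on $\Omega^\circ$.
\end{lem}

\begin{proof}
The restriction $T_0$ of $T$ to the range of $P$ has its spectrum in $\Omega^\circ$. For $g$ holomorphic in $\Omega^\circ$ we write $g[T]=g(T_0)P$, $\|g\|_\infty=\sup_{\Omega^\circ}|g|$ and $g^\#(\zeta)=\overline{g(\bar\zeta)}$. Then $g[T]^*=Jg^\#[T]J$. Lemmas \ref{Lsplit} and \ref{Lreal} give $\|w[T]\|\lesssim\kappa$.

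\emph{Step 1: a positive form.} At almost every $z\in\partial\Omega$ the normal $\nu$ is unique, and $\nu|dz|=dz/i$. Let $\ell_z$ be the polynomial in \eqref{lmi} whose coefficient vector has least norm. This choice is bounded and measurable in $z$. Let $N_z$ be the left-hand side of \eqref{lmi}, and let $R_z=(zI-T_0)^{-1}$. For $\|f\|_\infty\le1$ and $u_1,u_2$ in the range of $P$ define, using the boundary values of $f$,
\[
\Phi_f(u_1,u_2)=\frac1\pi\int_{\partial\Omega}f(z)\,(R_zu_1)^*N_z(R_zu_2)\,|dz| .
\]
Since $N_z\succeq0$,
\begin{equation}\label{cs}
|\Phi_f(u_1,u_2)|^2\le\Phi_1(u_1,u_1)\,\Phi_1(u_2,u_2).
\end{equation}
Moreover,
\[
(R_zu_1)^*N_z(R_zu_2)=\tfrac12\nu\,u_1^*R_zu_2+\tfrac12\bar\nu\,(R_zu_1)^*u_2+u_1^*JR_{\bar z}\ell_z(T_0)R_zu_2 .
\]
Hence Cauchy's formula gives
\begin{equation}\label{ident}
\Phi_f(u_1,u_2)=u_1^*f[T]u_2+(g_f[T]u_1)^*u_2+u_1^*Jh_f[T]u_2,
\end{equation}
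where
\[
g_f(\zeta)=\frac1{2\pi i}\int_{\partial\Omega}\frac{\overline{f(z)}}{z-\zeta}\,dz,\qquad h_f(\zeta)=\frac1\pi\int_{\partial\Omega}\frac{f(z)\,\ell_z(\zeta)}{(z-\zeta)(\bar z-\zeta)}\,|dz| .
\]
Both functions are holomorphic in $\Omega^\circ$ and independent of $T$, and $g_1=1$. The function $f+\overline{g_f}$ is the integral of $f$ against the kernel $\pi^{-1}\re(\nu/(z-\zeta))$, which is nonnegative and has mass $2$. So $\|g_f\|_\infty\le3$.

\emph{Step 2: a bound for $h_f$.} We claim that
\begin{equation}\label{wh}
\|wh_f\|_\infty\le42\kappa .
\end{equation}
Let $\zeta=s+it\in\Omega^\circ$ with $t\ne0$. It is an eigenvalue of some $M\in\Ray$, with unit eigenvector $\xi=(b;-\delta+it)/(\sqrt2\,b)$. We have $\xi^*J\xi=0$ and $|\xi^TJ\xi|=|t/b|$. Apply \eqref{cs} and \eqref{ident} to $M$ in place of $T$, with $u_1=\bar\xi$ and $u_2=\xi$. Since $\Phi_1(\xi,\xi)=\Phi_1(\bar\xi,\bar\xi)=2$, we get $|h_f(\zeta)|\,|t/b|\le2+1+3$, that is,
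\begin{equation}\label{hb}
|h_f(\zeta)|\le6|b/t| .
\end{equation}

By compactness of $\Ray$, the upper limit of $|wh_f|$ at a non-real point $z=s+it\in\partial\Omega$ is at most $6|w(z)|\,|b/t|$ for some $M\in\Ray$ with eigenvalue $z$. By symmetry we may assume that $t>0$ and that a normal at $z$ has $\nu_1\le0$. If $s-s_-\ge2t$, this quantity is at most $12$ by Lemma \ref{Lflat}. If $s-s_-<2t$, then \eqref{hyp} gives $|b|\le\kappa(4t+\rho_-)$, while $|w(z)|\le1$ and \eqref{wsmall} give $|w(z)|\le\min(1,3t/\rho_-)$. The quantity is then at most $42\kappa$.

It remains to consider the points $s_\pm$. The definition of $h_f$ shows that $h_f(\zeta)=O(\dist(\zeta,\partial\Omega)^{-2})$, and \eqref{hb} shows that $h_f(\zeta)=O(|\im\zeta|^{-1})$. Near $s_\pm$ the set $\Omega$ contains a sector about the real axis with vertex $s_\pm$. Therefore $h_f(\zeta)=O(|\zeta-s_\pm|^{-2})$ there, and $wh_f$ is bounded in $\Omega^\circ$. For bounded functions the maximum principle allows finitely many exceptional boundary points, so \eqref{wh} follows.

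\emph{Step 3: the extremal function.} Let $K$ be the maximum of $\|(wf)[T]\|$ over all $f=f^\#$ with $\|f\|_\infty\le1$. It is attained by Montel's theorem. Splitting $g$ into $(g+g^\#)/2$ and $(g-g^\#)/2$ gives
\begin{equation}\label{2K}
\|(wg)[T]\|\le2K\|g\|_\infty
\end{equation}
for every $g$. So it is enough to prove $K\lesssim\kappa$, and we may assume $K\ge\kappa$.

Let $f$ be extremal and $F=(wf)[T]$. The matrix $JF$ is Hermitian. Changing the sign of $f$ if necessary, we find a unit vector $u$ such that, with $v=Ju$,
\[
Fu=Kv,\qquad F^*v=Ku .
\]
In particular $v$ is in the range of $P$. By \eqref{2K}, every bounded $g$ satisfies
\begin{equation}\label{ext}
\|g[T]v\|=\frac{\|(wfg)[T]u\|}K\le2\|g\|_\infty,\qquad|u^*g[T]u|=\frac{|v^*(wfg)[T]u|}K\le2\|g\|_\infty .
\end{equation}
Put $u'=w[T]u$, so that $\|u'\|\lesssim\kappa$. From \eqref{ident}, \eqref{wh}, \eqref{2K} and \eqref{ext} we obtain
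\begin{align*}
\Phi_1(v,v)&=2+K^{-1}u^*(wh_1f)[T]u\le2+84\kappa/K\le86,\\
\Phi_1(u',u')&=2\|u'\|^2+v^*(w^2h_1)[T]u\le2\|u'\|^2+84\kappa K,\\
|\Phi_f(v,u')|&=\bigl|K+(g_f[T]v)^*u'+u^*(wh_f)[T]u\bigr|\ge K-6\|u'\|-84\kappa .
\end{align*}
Now \eqref{cs} gives $K\lesssim\kappa+\sqrt{\kappa K}$, and hence $K\lesssim\kappa$.
\end{proof}

\begin{thm}\label{Tgeo}
Let $T$ be $J$-symmetric with $B\ne0$, and let $\Ray=\Ray(T)$ satisfy \eqref{hyp}. Then, with $Y$ given by \eqref{Y},
\[
\|f(T)\|\lesssim\kappa\max_Y|f|
\]
for every function $f$ holomorphic near $Y$.
\end{thm}

\begin{proof}
The points $s_\pm$ belong to $Y$, except possibly when $\Omega=\emptyset$ and $\rho(s_0)=0$. If $s_0\notin Y$, we set $f=0$ near $s_0$. Replace $\rho$ by $\rho+\varepsilon$ with $\varepsilon>0$.

If $\Omega=\emptyset$, take $\widehat T=T$; then $P=0$. Otherwise, for $\eta>0$, let $\widehat T$ have the blocks
\[
\diag(A+\eta I,A-\eta I),\qquad(1+\eta)\diag(B,B),\qquad\diag(C+\eta I,C-\eta I).
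\]
By convexity, $\Ray(\widehat T)$ contains $(a+\tau,b',c+\tau)$ whenever $(a,b,c)\in\Ray(T)$, $|\tau|\le\eta$ and $|b'|\le(1+\eta)|b|$. Hence every non-real point of $\Omega$ is interior to the corresponding set $\widehat\Omega$, and Lemma \ref{Lmain} applies. As $\eta\to0$ we have $\widehat T\to T^{(2)}$, so $\Ray(\widehat T)\to\Ray(T)$ by Lemma \ref{Lconv} and $\widehat\Omega\to\Omega$ by \eqref{core}, in the Hausdorff metric. In particular, for small $\eta$ the set $\Ray(\widehat T)$ satisfies \eqref{hyp} with $\rho+\varepsilon$.

In both cases we write $f(T)=f_0(T)+(wf_1)(T)(I-P)+(wf_1)(T)P$ and apply Lemmas \ref{Lsplit}--\ref{Lmain}. This proves the estimate with $Y$ replaced by a set which lies in any given neighborhood of $Y\cup\{s_\pm\}$ when $\varepsilon$ and $\eta$ are small. Letting $\eta\to0$ and then $\varepsilon\to0$ gives the result.
\end{proof}

\begin{thm}\label{Ttransfer}
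There is an absolute constant $K_0$ with the following property. Let $T$ be $J$-symmetric, and let the compact set $X\subset\Cx$ be $\kappa$-spectral for every $M\in\Ray(T)$. Then $X$ is $K_0\kappa$-spectral for $T$. If $\Cx\setminus X$ is connected, then the smaller set $\overline{X\setminus\R}\cup\sigma(T)$ is also $K_0\kappa$-spectral for $T$.
\end{thm}

\begin{proof}
Filling the holes of $X$ does not change $\max_X|\varphi|$, so we may assume that $\Cx\setminus X$ is connected. Then $X$ contains the eigenvalues of all Rayleigh matrices, and hence $\sigma(T)$. If $B=0$, then $T$ is Hermitian and the claim is clear. Let $B\ne0$ and put $\rho(\tau)=\dist(\tau,\Cx\setminus X)$.

Fix $M\in\Ray(T)$ and $z_0\notin X$, and join $z_0$ to infinity by a simple polygonal arc outside $X$. Let $\psi$ map the complement of the arc conformally onto the unit disk, with $\psi(\lambda)=0$. By Runge's theorem, $\|\psi(M)\|\le\kappa$. In terms of the divided difference $\psi[\lambda,\lambda']$,
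\[
\psi(M)=\tfrac12\psi(\lambda')I+\psi[\lambda,\lambda'](M-sI),
\]
so $|\psi[\lambda,\lambda']|\,(|b|+|\delta|)\le2\kappa$. Koebe's one-quarter and growth theorems, applied to $\psi^{-1}$, give
\[
\frac1{|\psi'(\lambda)|}\le4|\lambda-z_0|,\qquad|\lambda-\lambda'|\le4|\lambda-z_0|\frac{|\psi(\lambda')|}{(1-|\psi(\lambda')|)^2} .
\]
Distinguishing whether or not $|\psi(\lambda')|\ge1/2$, we obtain
\[
|\psi[\lambda,\lambda']|^{-1}\le\max\bigl(2|\lambda-\lambda'|,\,16|\lambda-z_0|\bigr)\le16\bigl(|\lambda-\lambda'|+|s-z_0|\bigr).
\]
Taking the infimum over $z_0$ shows that \eqref{hyp} holds with $32\kappa$ in place of $\kappa$. Since $Y\subseteq\overline{X\setminus\R}\cup\sigma(T)$, Theorem \ref{Tgeo} gives the result.
\end{proof}

\begin{remark}
The linear dependence on $\kappa$ cannot be improved, because the class of all $T$ with $\Ray(T)\subseteq\Ray$ contains $\Ray$. In fact, let $X$ have a connected complement and contain the eigenvalues of the members of $\Ray$. The two theorems and the last proof show that the best spectral constant of $X$ for this class is, up to absolute factors,
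\[
1+\sup_{M\in\Ray}\frac{|b|+|\delta|}{|\lambda-\lambda'|+\dist(s,\Cx\setminus X)},
\]
where $0/0=0$. For example, if $X$ is a disk with real center, then $a,c\in X$ gives $|\delta|\le\dist(s,\Cx\setminus X)$, and the supremum is at most $2$. Thus $\|T^k\|\lesssim\varrho^k$ for all $k$, where $\varrho$ is the largest spectral radius of a Rayleigh matrix of $T$. We have not optimized $K_0$, and for $X=W(T)$ the constant $2$ of \cite{LS} is better.
\end{remark}

\begin{remark}
Let $H$ be symmetric, and let $LJL^T$ be any nonsingular symmetric indefinite preconditioner. The preconditioned matrix is similar, by means of $L^T$, to the $J$-symmetric matrix $JL^{-1}HL^{-T}$. Hence both theorems apply to every such pair, in the norm $\|L^T\cdot\|$.
\end{remark}

\section{GMRES with the generalized shift-splitting preconditioner}\label{Sec3}

We return to \eqref{sys} and assume that
\begin{equation}\label{class}
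A\succeq\mu I,\qquad C\succeq0,\qquad\gamma_{\min}I\preceq G\preceq\gamma_{\max}I,
\end{equation}
with $\mu,\gamma_{\min}>0$. The matrix $B$ need not have full rank. The shifts enter through the ratios
\[
p=\frac\alpha\mu,\qquad q=\frac\beta{\gamma_{\min}},\qquad q_0=\frac\beta{\gamma_{\max}} .
\]
Let $r_k$ be the residuals of full GMRES with right preconditioner $\mathcal{P}$, run in the norm $\|r\|_*=\|\Sigma^{-1/2}r\|$. For $\alpha=\beta$ this is standard GMRES. For $\alpha\ne\beta$, our upper bounds hold for standard GMRES after multiplication by $\max(\alpha/\beta,\beta/\alpha)^{1/2}$. We have
\[
\Sigma^{-1/2}\mathcal{A}\mathcal{P}^{-1}\Sigma^{1/2}=2(I+T)^{-1},\qquad T=\Sigma^{1/2}\mathcal{A}^{-1}\Sigma^{1/2}.
\]
Accordingly, for a compact set $X$ in the closed right half-plane and for $0\le\theta\le1$ we define
\begin{gather*}
E_k(X)=\min_{\deg\varphi\le k,\ \varphi(0)=1}\ \max_{z\in X}\Bigl|\varphi\Bigl(\frac2{1+z}\Bigr)\Bigr|,\\
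\Lambda_\theta=\Bigl\{z:\ \re z\ge\frac{q_0}{2(1+\theta)},\quad|z|^2\le(1+\theta)\,p\min(q,2\re z)\Bigr\}.
\end{gather*}

\begin{thm}\label{Tgmres}
Under \eqref{class}, the non-real eigenvalues of $T$ lie in $\Lambda_0$ and the real ones in $[0,\max(p,q)]$. For $0<\theta\le1$ and all $k$,
\[
\frac{\|r_k\|_*}{\|r_0\|_*}\lesssim\frac1\theta\,E_k\bigl(\Lambda_\theta\cup\sigma(T)\bigr).
\]
\end{thm}

\begin{proof}
Block inversion shows that $T$ is $J$-symmetric, and that its blocks satisfy
\[
\widetilde C=\beta G^{-1},\qquad\widetilde A+\widetilde B^T\widetilde C^{-1}\widetilde B=\alpha A^{-1}.
\]
Also $\widetilde A\succeq0$, because $T+T^T\succeq0$. By the Cauchy--Schwarz inequality $|y^*\widetilde Bx|^2\le c(p-a)$, so every Rayleigh matrix satisfies
\begin{equation}\label{abc}
a\ge0,\qquad q_0\le c\le q,\qquad\det M=ac+b^2\le pc .
\end{equation}
In particular, $s\ge q_0/2$ and $\det M\le p\min(q,2s)$, whence $\Omega\subseteq\Lambda_0$. Real eigenvalues of $M$ lie between $a\in[0,p]$ and $c\in[q_0,q]$. This proves the first assertion.

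Put $\rho(\tau)=\dist(\tau,\Cx\setminus\Lambda_\theta)$. Suppose that $|\lambda-\lambda'|<\theta s/2$. Then $(1-\theta^2/16)s^2\le p\min(q,2s)$. Since
\[
(1+\theta/5)^2\le(1+\theta)(1-\theta/5)(1-\theta^2/16),
\]
the disk $|z-s|\le\theta s/5$ lies in $\Lambda_\theta$, and $\rho(s)\ge\theta s/5$. So in all cases $s\le(2|\lambda-\lambda'|+5\rho(s))/\theta$. As $|b|+|\delta|\le2s+|\lambda-\lambda'|/2$, condition \eqref{hyp} holds with $\kappa=10/\theta$. Now apply Theorem \ref{Tgeo} to $f(z)=\varphi(2/(1+z))$, noting that $Y\subseteq\Lambda_\theta\cup\sigma(T)$. If $\widetilde B=0$, then $T$ is symmetric and the bound is immediate.
\end{proof}

Thus nonnormality costs only a slight enlargement of the region of non-real eigenvalues and a factor independent of $k$. The real eigenvalues outside $\Lambda_\theta$ enter individually, as they do for the conjugate gradient method. To obtain an explicit rate we estimate $E_k$.

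\begin{lem}\label{Lgreen}
Let $Z$ be the closed unit disk or the rectangle $[-1,1]+i[-2,2]$. Let $d,L>0$, $\omega\ge\max(\frac12,d+2L)$ and $X=(d+L+LZ)\cup[0,\omega]$. Then
\[
e^{-kg}\le E_k(X)\lesssim e^{-kg},\qquad\text{where}\quad g\asymp\Bigl[\omega\Bigl(1+\frac L{1+d}\Bigr)\Bigr]^{-1/2}.
\]
\end{lem}

\begin{proof}
Let $g$ be the value at $-1$ of the Green function of the exterior of $X$ with pole at infinity. Let $\Psi$ map the exterior of $Z$ conformally onto the exterior of $[-1,1]$, with $\Psi(\infty)=\infty$ and $\Psi'(\infty)>0$. This map is odd and real on the real axis. As $\partial Z$ is analytic near $1$, we have $\Psi(x)\asymp x$ and $\Psi'(x)\asymp(x-1)/x$ for $x>1$. Put $x_0=1+d/L$ and $x_1=\omega/L-x_0\ge1$. Then $\Psi((z-d-L)/L)$ maps the exterior of $X$ onto that of $[-\Psi(x_0),\Psi(x_1)]$, and so
\[
\cosh g-1=2\,\frac{\Psi(x_0+1/L)-\Psi(x_0)}{\Psi(x_0)+\Psi(x_1)}\asymp\frac1\omega\int_0^1\frac{d+\tau}{d+\tau+L}\,d\tau\asymp\frac{1+d}{\omega(1+d+L)} .
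\]
The last expression is at most $2$, which gives the estimate of $g$.

Let $X'$ be the image of $X$ under $z\mapsto2/(1+z)$. By symmetry of Green functions, $g$ is also the value at $0$ of the Green function of the exterior of $X'$. The lower bound for $E_k$ is then the Bernstein--Walsh inequality.

For the upper bound, replace the segments protruding from $X$ by thin rectangles. Then $X'$ is a Jordan domain bounded by a fixed number of circular arcs, and its total rotation $\mathcal V$ is $\lesssim1$. Its Faber polynomials satisfy $|F_k|\le\mathcal V/\pi$ on $X'$ (see \cite{Ga,KP}). The maximum principle, applied to the difference of $F_k$ and the $k$th power of the exterior conformal map, gives $|F_k(0)|\ge e^{kg}-1-\mathcal V/\pi$. Together with $E_k\le1$ this yields $E_k\lesssim e^{-kg}$. Finally, let the thickness of the rectangles tend to zero.
\end{proof}

\begin{thm}\label{Tcount}
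Let
\[
N=1+\sqrt{p+q}+\frac{\sqrt{pq}+p^{3/4}q^{1/4}}{\sqrt{1+q_0}} .
\]
There is an absolute constant $K_1$ for which the following statements hold.

{\rm(a)} For all $\alpha,\beta>0$, every problem satisfying \eqref{class} and every $r_0$,
\[
\|r_k\|_*\le K_1e^{-k/(K_1N)}\|r_0\|_* .
\]

{\rm(b)} If $q_0\le4p$ and $p+q\ge1$, then for every $k\ge1$ there are a problem satisfying \eqref{class}, with $B$ of full rank, and a real $r_0\ne0$ such that $\|r_k\|_*\ge e^{-K_1k/N}\|r_0\|_*$.
\end{thm}

\begin{proof}
Put $R=\min(p,\sqrt{pq})$. Then $(p+q)R\asymp pq+p^{3/2}q^{1/2}$, and hence
\[
N^2\asymp(1+p+q)\Bigl(1+\frac R{1+q_0}\Bigr).
\]

(a) On $\Lambda_1$ we have $\re z\ge q_0/4$ and $|z|\le4R$. So $\Lambda_1\cup\sigma(T)$ is contained in the set $X$ of Lemma \ref{Lgreen}, with $Z$ the rectangle, $d=q_0/4$, $L=2R$ and $\omega=1+4(p+q)$. Theorem \ref{Tgmres} with $\theta=1$ gives the claim.

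(b) Let $\omega=\max(p,q)$. We first show that every $z\in\Lambda_0\cup[0,\omega]$ is an eigenvalue of a matrix $M$ satisfying \eqref{abc}. For $z=s+it\in\Lambda_0$ take $c=\min(q,2s)$, $a=2s-c$ and $b^2=t^2+\delta^2$. For $z\in[0,p]\cup[q_0,q]$ take $b=0$. For $z\in[0,q_0]$ take $a=0$, $c=q_0$ and $b^2=z(q_0-z)$, which is allowed because $q_0\le4p$.

The matrices with $b\ne0$ are dense among those satisfying \eqref{abc}. For each of them, $\Sigma^{1/2}M^{-1}\Sigma^{1/2}$ has the form \eqref{sys} with $n=m=1$ and
\[
A=\frac{\alpha c}{\det M}\ge\mu,\qquad B\ne0,\qquad C\ge0,\qquad G=\frac\beta c .
\]
So it satisfies \eqref{class}.

Let $R'=\min(2p,\sqrt{pq})\le\omega$. The set $\Lambda_0$ is the intersection of two disks and a half-plane, all symmetric about $\R$ and containing $[q_0/2,R']$. It therefore contains the disk with this diameter. If $R'\ge q_0$, Lemma \ref{Lgreen} with $d=q_0/2$ and $2L=R'-d\asymp R$ gives $E_k(\Lambda_0\cup[0,\omega])\ge e^{-kg}$ with $g\asymp1/N$. If $R'<q_0$, then $N\asymp\sqrt\omega$, and the same bound follows from the segment $[0,\omega]$ alone, for which $\cosh g=1+2/\omega$.

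By density, there are finitely many matrices $M_j$ with $b\ne0$ satisfying \eqref{abc}, with eigenvalues $z_j$ and unit eigenvectors $\xi_j$, such that $E_k(\{z_j\})\ge e^{-2kg}$. As in \cite{GG}, the minimax theorem gives weights $\tau_j\ge0$ with sum $1$ such that
\[
\sum_j\tau_j\Bigl|\varphi\Bigl(\frac2{1+z_j}\Bigr)\Bigr|^2\ge e^{-4kg}\qquad\text{whenever }\deg\varphi\le k,\ \varphi(0)=1 .
\]
Take the direct sum of the corresponding problems, with the unknowns ordered as in \eqref{sys}, and let $\Sigma^{-1/2}r_0$ have the components $\sqrt{\tau_j}\,\xi_j$. Then $\|r_k\|_*\ge e^{-2kg}\|r_0\|_*$. To make the data real, take two copies of this problem with the initial residual $(\re r_0;\im r_0)$, where the parts are taken entrywise. This preserves the norm of the residual for every real polynomial.
\end{proof}

\begin{remark}
The set $\Lambda_0$ has non-real points exactly when $q_0<4p$. So the first condition in (b) includes all shifts for which non-real eigenvalues can occur. If $p+q<1$, then $N\asymp1$. We do not claim that $N$ is sharp when $q_0>4p$.
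\end{remark}

\begin{remark}
The field of values of the preconditioned matrix does not give (a). For $a=0$, $c=q$ and $b^2=pq$, the (2,2)-entry of $2(I+M)^{-1}$ is $2/(1+q+pq)$. Adding a block $M$ with an eigenvalue near zero, we obtain a problem satisfying \eqref{class} for which $W(2(I+T)^{-1})$ contains $[2/(1+q+pq),1]$. When $p=q=q_0$ is large, a polynomial bound over this set requires at least of order $p$ steps per digit. The stationary MGSS iteration also needs at least of order $p$ steps per digit in the worst case, since its eigenvalues are $(z-1)/(z+1)$ with $z\in\sigma(T)$. In contrast, $N\asymp\sqrt p$.
\end{remark}

\begin{remark}
The test problem of \cite{SMH} is the Stokes problem on a square, discretized by stabilized Q1--P0 elements with mesh size $h$. After the Dirichlet unknowns and the constant pressure are removed, $\mu$, $\gamma_{\min}$ and $\gamma_{\max}$ are all of order $h^2$ (see \cite{ESW}). Theorem \ref{Tcount} then gives $O(h^{-1})$ steps per digit for fixed shifts, and $O(1)$ steps when both shifts are proportional to $h^2$. Between the two finest grids, the iteration counts reported in \cite{SMH} rise from 14 to 27 for $(\alpha,\beta)=(0.01,0.001)$ and from 7 to 14 for $\alpha=\beta=0.001$. This is consistent with growth like $h^{-1}$. However, those runs used GMRES(5) with inexact inner solves, which our theorems do not cover.
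\end{remark}

\section{Conclusion}\label{Sec4}

We have shown that, for a $J$-symmetric matrix, every compact set which is spectral for the $2\times2$ Rayleigh matrices is spectral for the matrix itself, with the loss of an absolute factor. The scalar computations commonly used to locate the eigenvalues of saddle point matrices therefore also give norm estimates, once condition \eqref{hyp} has been checked. For full GMRES with the exactly applied MGSS preconditioner this leads to the iteration count $N$ of Theorem \ref{Tcount}, which is an upper bound for all positive shifts and is sharp when $q_0\le4p$ and $p+q\ge1$. The best value of $K_0$ and the case of a nonsymmetric (1,1)-block are left open.

\end{document}
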